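# A SHORT PROOF OF THE GLOBAL CONVERGENCE OF WAN'S MODIFIED SQP METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Z. Wan proposed an SQP method whose subproblems are kept consistent by slack variables and a least squares step. His convergence theorem assumes continuously differentiable data, bounded and uniformly positive definite matrices, and eventually constant penalty parameters. It states that every cluster point is stationary in a generalized sense, and is a KKT point if its least squares residual vanishes. We give a short, self-contained proof under the same assumptions. The proof passes one inequality to the limit and tests one step length at the cluster point.

*Key words and phrases:* Nonlinear programming, Sequential quadratic programming, Armijo rule, Global convergence.

*Mathematics Subject Classification.* 90C30, 90C55.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^l$ and $h:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and write $g'$, $h'$ for the Jacobians. The problem of interest is

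$$\min\ f(x)\quad\text{s.t.}\quad g(x)\ge0,\ \ h(x)=0. \tag{1.1}$$

A sequential quadratic programming (SQP) method takes its search direction from a quadratic program (QP) with linearized constraints, and these constraints may be inconsistent. Building on Burke and Han [3] and on Jiang and Ralph [6], Wan [8] relaxes the linearized inequalities by slack variables and shifts the linearized equations by their least squares residual. His line search uses the merit function

$$\theta_{a,b}(x)=f(x)+aN(g(x))+b\|h(x)\|^2,\qquad N(z)=\sum_{i=1}^l\max\{-z_i,0\},$$

where $a,b>0$ and $\|\cdot\|$ is the Euclidean norm.

The main result of [8] is its Theorem 3.3, and the proof given there is the only one we know. It estimates the directional derivative of $\theta_{a,b}$ by cases on the signs of the constraints and slacks. It then constructs a limiting QP and distinguishes whether or not the step lengths tend to zero. Vanishing steps require a bound on difference quotients in which the point, the direction and the step all vary. For this bound, [8, Lemma 3.2], the reader is referred to an analogous result in [6]. The short backtracking analysis of Burke and Engle [2, Theorem 4.1] is not a substitute, since it assumes a Lipschitz Jacobian.

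Our proof needs neither case distinction, nor the bound on difference quotients, nor a mean value theorem or uniform remainder estimate in its place. We express descent by an inequality between continuous quantities (Lemma 2.1), so that it holds at the cluster point as well. Unless the directions tend to zero, some fixed step passes the line search test strictly at that point. By continuity it passes at the nearby iterates, which is incompatible with the convergence of the merit values.

The ingredients are known. Descent of an exact penalty function along SQP directions goes back to Han [5]. The quantity $\Delta$ and the estimate (2.11) below come from Burke [1]; see also [2, Lemma 3.1]. Holding a trial step fixed while passing to the limit is a device used by Fliege and Svaiter [4], and is in the spirit of Polak's algorithm models [7]. Our contribution is to combine them into a complete proof of Wan's theorem. This also bypasses an incorrect intermediate assertion in [8] (see Remark 3.2).

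## 2. The Algorithm and its Validity

We restate the method of [8] and then prove the one lemma that we need. Below, $\mathbf 1$ is the vector of ones, and $u\perp v$ means $u^Tv=0$.

**Step 0.** (Initialization) Fix $\rho_{-1},\delta_1,\delta_2,\delta_3>0$ and $\sigma,\tau\in(0,1)$. Start at $k=0$ with a point $x^0$ and a symmetric positive definite matrix $B_0$.

**Step 1.** (Search direction) For any $x$, let $r(x)=h(x)+h'(x)\tilde d$, where $\tilde d$ solves

$$\min_d\ \|h(x)+h'(x)d\|^2. \tag{2.1}$$

This residual does not depend on the choice of $\tilde d$. With all functions evaluated at $x^k$, find a solution $(d^k,s^k)$ and multipliers $\lambda^k=(\lambda_g^k,\lambda_h^k,\lambda_s^k)$ of

$$\begin{aligned}\min\quad&\nabla f^Td+\tfrac12d^TB_kd+\rho_{k-1}\mathbf 1^Ts\\ \text{s.t.}\quad&g+g'd+s\ge0,\quad h+h'd=r,\quad s\ge0.\end{aligned} \tag{2.2}$$

Put $q_k=(d^k)^TB_kd^k$ and $p^k=r(x^k)-h(x^k)=h'(x^k)d^k$.

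**Step 2.** (Termination check) Stop if a chosen stopping criterion holds.

**Step 3.** (Penalty update) Set

$$\tilde\rho_k=\begin{cases}\rho_{k-1},&\rho_{k-1}>\|\lambda^k\|_\infty,\\ \delta_1+\|\lambda^k\|_\infty,&\text{otherwise,}\end{cases} \tag{2.3}$$

$$(\rho_k,\rho_k^g)=\begin{cases}(\tilde\rho_k,\ \tilde\rho_k),&s^k=0,\\ (\tilde\rho_k+\delta_2,\ \rho_{k-1}),&s^k\ne0,\end{cases} \tag{2.4}$$

$$\rho_k^h=\begin{cases}\tilde\rho_k,&p^k=0,\\ \delta_3+\dfrac{\max\{-(\lambda_h^k)^Tp^k,0\}}{2\|p^k\|^2},&p^k\ne0.\end{cases} \tag{2.5}$$

**Step 4.** (Line search) Take for $t_k$ the largest $t\in\{1,\tau,\tau^2,\dots\}$ with

$$\theta_{\rho_k^g,\rho_k^h}(x^k+td^k)\le\theta_{\rho_k^g,\rho_k^h}(x^k)-\sigma tq_k. \tag{2.6}$$

**Step 5.** (Update) Put $x^{k+1}=x^k+t_kd^k$, select a symmetric positive definite $B_{k+1}$, increase $k$ by one and return to Step 1.

Problem (2.2) is feasible (take $d=\tilde d$ and $s$ large), its objective is coercive on the feasible set, and its constraints are affine. Hence a solution and multipliers exist. With the index $k$ omitted from $B,d,s,\lambda$, they satisfy

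$$\nabla f+Bd-(g')^T\lambda_g+(h')^T\lambda_h=0, \tag{2.7}$$

$$0\le\lambda_g\perp g+g'd+s\ge0, \tag{2.8}$$

$$0\le\lambda_s\perp s\ge0,\qquad\lambda_g+\lambda_s=\rho_{k-1}\mathbf 1, \tag{2.9}$$

$$(h')^T(h+h'd)=0. \tag{2.10}$$

The last line is the normal equation of (2.1), which holds because $h+h'd=r$.

For arbitrary $x$ and $d$, define

$$\Delta_{a,b}(x,d)=\nabla f^Td+a\,[N(g+g'd)-N(g)]+2b\,h^Th'd,$$

with the functions evaluated at $x$. This is continuous in $(x,d)$. Since $N$ is Lipschitz and convex, for fixed $x,d$ and $t\downarrow0$ we have

$$N(g(x+td))=N(g+tg'd)+o(t)\le N(g)+t\,[N(g+g'd)-N(g)]+o(t).$$

The other two terms of $\theta_{a,b}$ are differentiable, so

$$\theta_{a,b}(x+td)\le\theta_{a,b}(x)+t\,\Delta_{a,b}(x,d)+o(t). \tag{2.11}$$

**Lemma 2.1.** *At every iteration, $\Delta_{\rho_k^g,\rho_k^h}(x^k,d^k)\le-q_k$.*

*Proof.* Write $a=\rho_k^g$, $b=\rho_k^h$ and omit the index $k$. By (2.3) and (2.4), $a\ge\rho_{k-1}$, with equality if $s\ne0$. Thus (2.9) gives $0\le\lambda_g\le a\mathbf 1$ and $a\mathbf 1^Ts=\lambda_g^Ts$. Together with (2.8), these yield

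$$aN(g+g'd)\le a\mathbf 1^Ts=-\lambda_g^T(g+g'd),\qquad -aN(g)\le\lambda_g^Tg.$$

By (2.10) and then (2.5),

$$2b\,h^Th'd=-2b\|p\|^2\le\lambda_h^Tp=\lambda_h^Th'd.$$

Adding these three inequalities and using (2.7), we get

$$\Delta_{a,b}(x,d)\le\nabla f^Td-\lambda_g^Tg'd+\lambda_h^Th'd=-d^TBd.\qquad\square$$

If $d^k\neq0$, then $q_k>0$. Since $\sigma<1$, the lemma and (2.11) show that (2.6) holds for all small $t>0$. If $d^k=0$, then (2.6) is trivial. So every step of the algorithm can be carried out.

## 3. Global Convergence

Suppose that the algorithm generates an infinite sequence $\{x^k\}$. The assumptions of [8] are as follows.

**(A₁)** There are constants $0<\alpha<\beta$ with $\alpha\|d\|^2\le d^TB_kd\le\beta\|d\|^2$ for all $k$ and $d$.

**(A₂)** There are constants $\rho_1^*,\rho_2^*$ with $\rho_k=\rho_1^*$ and $\rho_k^h=\rho_2^*$ for all large $k$.

We call $x$ a *generalized stationary point* of (1.1) if, for some $\lambda_g$ and $\lambda_h$,

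$$\begin{gathered}\nabla f(x)-g'(x)^T\lambda_g+h'(x)^T\lambda_h=0,\\ 0\le\lambda_g\perp g(x)\ge0,\qquad h'(x)^Th(x)=0.\end{gathered} \tag{3.1}$$

The last equation says that $d=0$ solves (2.1), that is, $r(x)=h(x)$.

This term is used in [8] without a formal definition. The conclusion reached there is that, at the cluster point $x$ and for a positive definite $B$, the vector $d=0$ solves problem (3.5) of that paper:

$$\min\ \nabla f(x)^Td+\tfrac12d^TBd\quad\text{s.t.}\quad g(x)+g'(x)d\ge0,\ \ h(x)+h'(x)d=r(x).$$

As this QP is convex with affine constraints, that conclusion is equivalent to (3.1).

**Theorem 3.1** (Wan [8, Theorem 3.3]). *Assume (A₁) and (A₂), and let $x^k\to x^*$ along an infinite index set $\kappa$. Then $d^k\to0$ along $\kappa$, and $x^*$ is a generalized stationary point of (1.1). If $r(x^*)=0$, then $x^*$ is feasible and is a KKT point of (1.1).*

*Proof.* By (2.3) and (2.4), the equality $\rho_k=\rho_{k-1}$ forces $s^k=0$, $\|\lambda^k\|_\infty\le\rho_k$ and $\rho_k^g=\rho_k$. By (A₂), after discarding finitely many iterations we may therefore assume that $s^k=0$, that $\{\lambda^k\}$ is bounded, and that every line search uses the same function $\theta=\theta_{\rho_1^*,\rho_2^*}$.

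The sequence $\theta(x^k)$ is nonincreasing and tends to $\theta(x^*)$ along $\kappa$, so it converges. Hence

$$0\le\sigma t_kq_k\le\theta(x^k)-\theta(x^{k+1})\to0. \tag{3.2}$$

By (2.7), $B_kd^k$ is bounded along $\kappa$. So are $d^k$ and $q_k$, because $\alpha\|d^k\|^2\le q_k\le\|d^k\|\,\|B_kd^k\|$.

Suppose that $q_k\not\to0$ along $\kappa$. Pass to a subsequence of $\kappa$ on which $q_k\to q>0$ and $d^k\to d^*$. Lemma 2.1 gives $\Delta_{\rho_1^*,\rho_2^*}(x^*,d^*)\le-q$ in the limit. Since $\sigma<1$, the estimate (2.11) at $(x^*,d^*)$ provides a fixed $t\in\{1,\tau,\tau^2,\dots\}$ with

$$\theta(x^*+td^*)<\theta(x^*)-\sigma tq.$$

By continuity of $\theta$, this same $t$ satisfies (2.6) for all large $k$ in the subsequence. For these $k$ we have $t_k\ge t$, so $t_kq_k\ge tq_k\to tq>0$, contrary to (3.2).

Thus $q_k\to0$ along $\kappa$, and (A₁) gives $d^k\to0$ and $B_kd^k\to0$ along $\kappa$. Taking limits in (2.7), (2.8) and (2.10) along a subsequence of $\kappa$ on which $\lambda^k$ converges, we obtain (3.1) at $x^*$. In particular $h(x^*)=r(x^*)$. If $r(x^*)=0$, then $x^*$ is therefore feasible, and (3.1) gives the KKT conditions of (1.1). $\square$

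The two remarks below are not needed for the proof.

**Remark 3.2.** The proof of [8, Lemma 3.1] infers from (A₂) that $r(x^k)=h(x^k)$ for all large $k$, and deduces $r(x^*)=h(x^*)$. The first assertion can fail, which is why we pass to the limit in (2.10) instead.

For an example, write $x=(y,z)$, fix $c\in\mathbb R$, and take

$$f=y+z,\qquad g=z,\qquad h=(e^y-1,\ c),\qquad B_k=I,\qquad\rho_{-1}=2,\qquad x^0=(1,0).$$

At a point $(y,0)$ with $y>0$ we have $r=(0,c)\ne h$, and (2.2) is solved by

$$d=(e^{-y}-1,\ 0),\qquad s=0,\qquad\lambda_g=\lambda_s=1,\qquad\lambda_h=(-e^{-2y},\ 0).$$

Here $\|\lambda\|_\infty=1$ and $\lambda_h^Tp>0$, so $\rho_k=2$ and $\rho_k^h=\delta_3$. Moreover $0<y+d_1<y$, so the unit step lowers $\theta$ by at least $|d_1|\ge\sigma d_1^2$ and is accepted. Hence (A₁) and (A₂) hold and $x^k\to(0,0)$, although $r(x^k)\ne h(x^k)$ for every $k$.

The limit is infeasible if $c\neq0$, and $\partial\theta/\partial y=1$ there. So "generalized stationary" in Theorem 3.1 cannot be replaced by "KKT" or by "critical for the merit function".

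**Remark 3.3.** Because the test in (2.3) is strict and includes $\lambda_s^k$, assumption (A₂) and (2.9) force every component of $\lambda_g^k$ to be positive for large $k$. By (2.8), all inequality constraints are then active at $x^*$. Our proof makes no use of this. It applies word for word if the test is changed to $\rho_{k-1}\ge\|\lambda^k\|_\infty$, in which case (A₂) allows inactive constraints.
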